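# $L^p$-wavelet regression with correlated errors and a locally reordered design

Claude

*Autonomous unpublished manuscript*

**Abstract:** A periodic function in a Besov ball $\mathcal B^s_{\pi,r}$, $s>1/\pi$, is observed once at each of $n$ equispaced points. The noise is stationary and Gaussian, with spectral density of order $|\omega|^{\alpha-1}$, $0<\alpha<1$. We determine how far the $L^p$ rates of Kulik and Raimondo can be improved if each point may be moved, cyclically, by at most $b$ places in the order of observation. The minimax risk is found for all $b$ and $1\le p<\infty$, up to constants, except for a logarithmic gap at two critical values of $s$. The lower bounds cover random and data-dependent orders. Improvement begins when $b$ is still polynomially smaller than the optimal bandwidth, counted in design points. In an explicit intermediate range of $b$ the rate is $b^{-\alpha/(1+\alpha)}$, and we find the exact constant under a further spectral condition which holds for fractional Gaussian noise. In a corresponding range, the best rate with at most $nb$ expected inversions is $b^{-1/2}\log n$.

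**Key words and phrases:** Besov classes, degree of ill-posedness, design of experiments, exact constants, long range dependence, $L^p$ loss, minimax lower bounds, permutations, wavelet thresholding.

## 1 Introduction

Long-range dependence (LRD) slows down curve estimation when an equispaced design is observed from left to right. For quadratic loss this goes back to Hall and Hart (1990), Wang (1996) and Johnstone (1999). Kulik and Raimondo (2009a) give $L^p$ upper bounds over Besov classes, with an elbow at $s=\frac\alpha2(\frac p\pi-1)$. They argue heuristically for near optimality by comparing the model with an inverse problem whose degree of ill-posedness lies in $(-\frac12,0]$, their *fast zone*.

Random designs give faster rates, see Csörgő and Mielniczuk (1999), Efromovich (1999), Yang (2001) and, for $L^p$ loss, Kulik and Raimondo (2009b). Closest to our setting, Bryk and Mielniczuk (2008) keep the equispaced points and visit them in a completely random order. All these designs abandon the left-to-right order. To our knowledge, the minimax risk between the two extremes has not been determined.

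We keep the design points and allow each of them to move by at most $b$ places in the order. One might expect no gain until $b$ reaches the bandwidth, since smaller moves hardly alter a local average. In fact the gain starts much earlier. For $s=1$, $p=\pi=2$ and $\alpha=\frac12$, the bandwidth is $n^{4/5}$ design points, and our main result shows that the minimax root mean square error has order

$$
n^{-1/5}\ \ (b\le n^{3/5}),\qquad b^{-1/3}\ \ (n^{3/5}\le b\le n^{3/4}),\qquad n^{-1/4}\ \ (b\ge n^{3/4}).
$$

Here moves of a vanishing fraction of the bandwidth already give the rate of complete randomisation.

The reason is that alternating between nearby points measures the derivative of the function in short-memory noise. Rapid switching is an old device against instrumental drift, see Dicke (1946) and Emerson, Klein and Haslam (1979). Our contribution is to find exactly how much it gains, and to prove that no other order does better.

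Section 2 sets up the model. Section 3 gives the design, the rate results and their interpretation through inverse problems. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Regression with LRD errors

The letter $\pi$ is a Besov index, while $\boldsymbol\pi=3.14\ldots$. We write $e(x)=\exp(2\boldsymbol\pi\mathrm ix)$ and $\oint=\frac1{2\boldsymbol\pi}\int_{-\boldsymbol\pi}^{\boldsymbol\pi}d\omega$. The observations are

$$
Y_t=f(u_t)+X_t,\qquad t=1,\dots,n, \tag{2.1}
$$

where $f$ has period one and $X$ is a centred stationary Gaussian sequence of known law. We assume throughout that

$$
\mathrm EX_0X_t=\oint e^{\mathrm it\omega}S(\omega),\qquad S(\omega)\asymp|\omega|^{\alpha-1}\ \text{ on }[-\boldsymbol\pi,\boldsymbol\pi],\qquad 0<\alpha<1. \tag{2.2}
$$

This takes the place of the covariance assumption in Kulik and Raimondo (2009a). For the exact constant only, we also assume

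$$
S(\omega)\sim c_0|\omega|^{\alpha-1}\ \ (\omega\to0),\qquad \inf S=\lim_{\omega\to\boldsymbol\pi}S(\omega)=c_1. \tag{2.3}
$$

Both conditions hold for fractional Gaussian noise and for the FARIMA density $|2\sin(\omega/2)|^{\alpha-1}$. For the latter, $c_0=1$ and $c_1=2^{\alpha-1}$.

### 2.2 Besov classes

Let $\psi_{j,k}$ be the periodised Meyer basis, with $\psi_{-1,0}=1$, and let $\beta_{j,k}=\int_0^1 f\psi_{j,k}$. For $j\ge0$, the Fourier frequencies $\mu$ of $\psi_{j,k}$ satisfy $2^j/3\le|\mu|\le2^{j+2}/3$. We denote by $\mathcal B$ a ball of fixed positive radius for the norm

$$
\Big\|\big(2^{j(s+1/2-1/\pi)}\|(\beta_{j,k})_k\|_{\ell^\pi}\big)_j\Big\|_{\ell^r}.
$$

Throughout, $1\le\pi,r\le\infty$, $s>1/\pi$ and $1\le p<\infty$. Put $\bar\pi=\pi\wedge p$ and $s'=s-1/\bar\pi+1/p$. Constants never depend on $n$, $b$ or $f\in\mathcal B$, and $n$ is taken large.

### 2.3 Orders of observation

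**Definition 2.1** *An order is a rule which chooses $u_t$ as a measurable function of $Y_1,\dots,Y_{t-1}$ and of an auxiliary random variable independent of $X$. It must always produce a permutation of $1/n,\dots,n/n$. Its displacements are $\Delta_t=n\operatorname{dist}(u_t,t/n)$, with distance measured on $\mathbb R/\mathbb Z$.*

Let $\mathcal D_\infty(b)$ be the set of orders for which always $\max_t\Delta_t\le b$. For $q<\infty$, let $\mathcal D_q(b)$ be the set of orders with $\mathrm E_f\,n^{-1}\sum_t\Delta_t^q\le b^q$ for all $f\in\mathcal B$. We study

$$
R_{n,q}(b)=\inf_{\mathcal D_q(b)}\ \inf_{\hat f}\ \sup_{f\in\mathcal B}\big(\mathrm E_f\|\hat f-f\|_p^p\big)^{1/p}.
$$

### 2.4 Benchmark rates

For $a\in\{\alpha,1\}$ let $s_a=\frac a2(\frac p\pi-1)$, and set

$$
\begin{aligned}
K_a&=n^{a/(2s+a)},&\rho_n(a)&=K_a^{-s},&&\text{if }s>s_a,\\
K_a&=(n^a/\log n)^{1/(2(s-1/\pi)+a)},&\rho_n(a)&=K_a^{-s'},&&\text{if }s\le s_a.
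\end{aligned}
$$

Then $\rho_n(\alpha)^p$ has the dense and sparse exponents of Kulik and Raimondo (2009a), and $n/K_\alpha$ is the corresponding bandwidth in design points. The rate $\rho_n(1)$ belongs to independent errors. We write $\rho_n(1)=n^{-\gamma_1+o(1)}$ and note that $\gamma_1<s'\wedge1$.

## 3 Wavelet regression with a reordered design

### 3.1 The design and the estimator

Given $0\le b\le n$, define

$$
h=\min\{n,(b\vee1)^{2/(1+\alpha)}\},\qquad
\sigma(K)^{-2}=\Big(\frac nK\Big)^\alpha+\frac nK\min\Big(1,\frac{Kb}n\Big)^2. \tag{3.1}
$$

In the construction we replace $b$ by $n^{(1+\alpha)/2}$ if it is larger, and by $0$ if $b\le\log^2n$.

**Blocks and cells.** Fix $\varepsilon\in(0,\frac12]$; the value $\frac12$ suffices except for the exact constant. Let $M_1=\lceil C_0\log n\rceil$, where $C_0\ge5$ is a large absolute constant, and put

$$
M=\lceil2M_1/\varepsilon\rceil,\qquad m=2M,\qquad N=\lfloor n/m\rfloor.
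$$

Block $l\in\mathbb Z/N\mathbb Z$ consists of the times $ln/N<t\le(l+1)n/N$. It has $m$ or $m+1$ elements. The first $m$ are *active*, and are grouped into $M$ pairs of consecutive times. An inactive time gets $u_t=t/n$ and is not used. Cell $l$ consists of the points $t/n$ with $t$ active in block $l$.

**The order.** If $b=0$, take $u_t=t/n$. Otherwise let $B=\lfloor b/(m+1)\rfloor-1$. By Lemma 4.3 we can choose $d_1,\dots,d_{M_1}\in\{0,\dots,2B\}$ with

$$
\frac1{M_1}\sum_{i\le M_1}|e(\mu d_i/N)-1|^2\ge c\min(1,|\mu|B/N)^2\qquad\text{for all integers }|\mu|\le N/2. \tag{3.2}
$$

Put $d_i=0$ for $M_1<i\le2M_1$, and $d_i=2B$ for $2M_1<i\le M$.

Call the $i$th pair of block $l+B$ *pair $(l,i)$*. Its first time visits cell $l$ and its second time visits cell $l+d_i$. Every cell is visited exactly $m$ times. Match these visits to the points of the cell by a uniformly random bijection, independently for different cells. This gives an order with $\Delta_t\le(B+1)n/N\le b$.

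**Two estimators of a coefficient.** Let $l_t$ be the cell visited at time $t$. Let $Z_{l,i}$ be the second observation of pair $(l,i)$ minus the first. For a real trigonometric polynomial $v(x)=\sum v_\mu e(\mu x)$ of degree less than $N/2$, put

$$
U(v)=\frac1{Nm}\sum_{t\text{ active}}v(l_t/N)Y_t.
$$

If $b>0$ and $v_0=0$, put also

$$
D(v)=\frac1{NM}\sum_{l,i}\Big\{v^\sharp\Big(\frac{l+d_i}N\Big)-v^\sharp\Big(\frac lN\Big)\Big\}Z_{l,i},
$$

where

$$
v^\sharp(x)=\sum_{\mu\ne0}\frac{v_\mu}{\Lambda(\mu)}e(\mu x),\qquad \Lambda(\mu)=\frac1M\sum_{i\le M}|e(\mu d_i/N)-1|^2.
$$

Set $\hat\beta_{j,k}=U(\psi_{j,k})$ if $2^j\le n/h$, and $\hat\beta_{j,k}=D(\psi_{j,k})$ otherwise.

**Fine resolution level and threshold.** Let $j_1$ be the largest integer with $2^{j_1}\le N/8$. For a large constant $\eta$, let

$$
\lambda_j=\eta\,\sigma(2^j)\sqrt{\log_+\{2^{js}\sigma(2^j)\}},\qquad
\hat f_n=\sum_{j\le j_1}\sum_k\operatorname{sgn}(\hat\beta_{j,k})\big(|\hat\beta_{j,k}|-2^{-j/2}\lambda_j\big)_+\psi_{j,k}. \tag{3.3}
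$$

Thresholds of this kind come from Donoho and Johnstone (1994) and Delyon and Juditsky (1996).

### 3.2 Rate results under a maximal displacement

With $h$ as in (3.1) and $x=h^{s+\alpha/2}n^{-s}$, define

$$
\tau_n(b)=
\begin{cases}
h^{-\alpha/2}\,x^{\pi/p}\{1+\log(1/x)\}^{(1-\pi/p)/2},&\text{if }s\le s_\alpha\text{ and }x<1,\\
h^{-\alpha/2},&\text{otherwise.}
\end{cases}
$$

**Theorem 3.1** *Assume (2.2), $s>1/\pi$ and $s\notin\{s_\alpha,s_1\}$. Then, uniformly in $0\le b\le n$,*

$$
R_{n,\infty}(b)\asymp\rho_n(1)+\min\{\rho_n(\alpha),\tau_n(b)\}. \tag{3.4}
$$

*The order and estimator of Section 3.1 attain this rate. If $s\in\{s_\alpha,s_1\}$, the lower bound still holds, and the upper bound holds with an extra factor $\log n$.*

**Remark 3.1** When $s>s_1$, (3.4) reads

$$
R_{n,\infty}(b)\asymp n^{-s/(2s+1)}+n^{-\alpha/2}+\min\big\{n^{-\alpha s/(2s+\alpha)},\,b^{-\alpha/(1+\alpha)}\big\}.
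$$

In general, $b=0$ gives the exponents of Kulik and Raimondo (2009a), and $b=n$ gives the random-design exponents of Kulik and Raimondo (2009b).

**Remark 3.2** For $s\notin\{s_\alpha,s_1\}$, the left-to-right rate can be improved, in the sense that $R_{n,\infty}(b)=o(R_{n,\infty}(0))$, if and only if

$$
b\big/(n/K_\alpha)^{(1+\alpha)/2}\to\infty.
$$

For $s<s_\alpha$ the improvement begins with the first line of $\tau_n(b)$. This phase lies between the dense and the sparse one. Its lower bound comes from functions with bumps at a proportion of about $x^\pi$ of the available positions.

**Remark 3.3** The order does not depend on the Besov class or on the loss. With $\lambda_j=\eta\sigma(2^j)\sqrt{\log n}$, the estimator does not depend on the Besov class either. The upper bound then grows by a factor of order at most $\sqrt{\log n}$.

### 3.3 The exact constant, and average displacements

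For $1\le q\le\infty$ put $\bar q=q\wedge2$ and $h_q=b^{\bar q/(\bar q+\alpha-1)}$. We say that $b=b_n$ is in the *intermediate range* if

$$
h_q^{-\alpha/2}=n^{-\gamma+o(1)}\qquad\text{for some }\gamma\text{ with }\quad\frac{\alpha s}{2s+\alpha}<\gamma<\min\Big(\frac\alpha2,\gamma_1\Big). \tag{3.5}
$$

This range is non-empty whenever $s\ge s_1$, and in particular whenever $p\le2+\pi$. Let $\kappa_p$ be the $L^p$ norm of a standard normal variable.

**Theorem 3.2** *Assume (2.2), (2.3), $s>1/\pi$, $2\le q\le\infty$ and (3.5). Then*

$$
R_{n,q}(b)\sim\kappa_p\sqrt V\;b^{-\alpha/(1+\alpha)},\qquad
V=\frac{(c_0c_1^\alpha)^{1/(1+\alpha)}}{(1+\alpha)\sin\frac{\boldsymbol\pi\alpha}{1+\alpha}}.
$$

**Theorem 3.3** *Assume (2.2), $s>1/\pi$, $1\le q<2$ and (3.5). Then*

$$
R_{n,q}(b)\asymp
\begin{cases}
b^{-\alpha q/(2(q+\alpha-1))},&1<q<2,\\
b^{-1/2}\log n,&q=1.
\end{cases}
$$

*The result for $q=1$ also holds if $\mathcal D_1(b)$ is replaced by the set of orders whose number of inversions, $\#\{t<t':u_t>u_{t'}\}$, has expectation at most $nb$ for all $f\in\mathcal B$.*

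**Remark 3.4** The constant in Theorem 3.2 does not involve $s$, $\pi$, $r$ or the radius of $\mathcal B$. It depends on the noise at both ends of its spectrum. For inversions, even $\alpha$ disappears from the rate and enters only through the range (3.5). In all three theorems the upper bounds use orders which ignore the data.

### 3.4 Connection with inverse problems beyond the fast zone

Let $\log^2n<b\le n^{(1+\alpha)/2}$. The noise in a wavelet coefficient then has size

$$
2^{-j/2}\sigma(2^j)\asymp
\begin{cases}
n^{-\alpha/2}\,2^{-j(1-\alpha)/2},&2^j\le n/h,\\
n^{1/2}b^{-1}\,2^{-j},&n/h\le2^j\le n/b,\\
n^{-1/2},&n/b\le2^j\le n.
\end{cases}
$$

An inverse problem with degree of ill-posedness $\nu$ has coefficient noise proportional to $2^{j\nu}$. The first band has the degree $-(1-\alpha)/2$ found by Kulik and Raimondo (2009a), and the third has degree $0$.

The middle band has degree $-1$, which is outside their fast zone. When $\nu<-\frac12$, the total variance $2^j2^{2j\nu}$ of a level decreases with $j$. The risk of the band is therefore carried by its coarsest levels, $2^j\approx n/h$. No bias has to be traded against it, which explains why smoothness is absent from Theorem 3.2.

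Theorem 3.3 corresponds in the same way to $\nu=-q/2$. Counting inversions gives exactly the edge $\nu=-\frac12$ of the fast zone. Then about $\log n$ levels contribute equally. They must also share the displacement budget, so the variance is of order $(\log n)^2/b$.

## 4 Appendix: proofs of Theorems 3.1, 3.2 and 3.3

### 4.1 Noise inequalities and the likelihood

For a summable real sequence $w$, let $|w|_1$ and $|w|$ be its $\ell^1$ and $\ell^2$ norms, and let $\hat w(\omega)=\sum w_te^{-\mathrm it\omega}$. Then $\operatorname{Var}(w\cdot X)=\oint|\hat w|^2S$. Splitting this integral at $|\omega|=|w|^2/|w|_1^2$ gives

$$
\operatorname{Var}(w\cdot X)\le C|w|_1^{2-2\alpha}|w|^{2\alpha}. \tag{4.1}
$$

Suppose that $w$ takes opposite values on the two members of each pair and vanishes elsewhere. Then $w_t=\tilde w_{t-1}-\tilde w_t$, where $\tilde w$ is supported on the first members and $|w|^2=2|\tilde w|^2$. Since $|1-e^{\mathrm i\omega}|^2S$ is bounded,

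$$
\operatorname{Var}(w\cdot X)\le C|w|^2. \tag{4.2}
$$

Let $\Gamma$ be the covariance matrix of $X_1,\dots,X_n$, and put $Q(z)=z^\top\Gamma^{-1}z$. We have $Q(z)=\sup_{w\in\mathbb R^n}\{2w\cdot z-\operatorname{Var}(w\cdot X)\}$. By Parseval's identity,

$$
Q(z)\le\oint|\hat z|^2/S \tag{4.3}
$$

for any summable extension of $z$ to $\mathbb Z$. Consequently, for $\varphi\in C_c^\infty(\mathbb R)$, $H\ge1$ and $y\in\mathbb R$,

$$
Q(z)\le C|z|^2,\qquad Q\big((\varphi(t/H-y))_{t\le n}\big)\le C_\varphi H^\alpha. \tag{4.4}
$$

For the second bound, Hölder's inequality gives $\oint|\hat z|^2|\omega|^{1-\alpha}\le C|z|^{1+\alpha}|(z_{t+1}-z_t)_t|^{1-\alpha}$. The two norms are $O(H^{1/2})$ and $O(H^{-1/2})$.

Fix any order, and write $f(u)=(f(u_t))_{t\le n}$. Given the auxiliary variable, $u_t$ is a function of $y_1,\dots,y_{t-1}$. Multiplying the successive conditional densities shows that the data have density

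$$
(2\boldsymbol\pi)^{-n/2}(\det\Gamma)^{-1/2}\exp\{-Q(y-f(u))/2\}. \tag{4.5}
$$

Write $\Gamma^{-1}=A^\top A$ with $A$ lower triangular. Then $(AX)_t$ is centred and independent of the past, while $(Ag(u))_t$ is determined by the past for any fixed function $g$. The cross term in the log-likelihood ratio therefore has mean zero, and

$$
\mathrm{KL}(P_f,P_{f+g})=\tfrac12\mathrm E_fQ(g(u)). \tag{4.6}
$$

### 4.2 The risk of one resolution level

We use the following form of the $\ell^\pi$-ball rate of Donoho and Johnstone (1994):

$$
\Phi(K,\sigma)=\min\Big\{\sigma,\ K^{-s'},\ K^{-s\bar\pi/p}\big(\sigma\sqrt{1+\log_+(\sigma K^s)}\big)^{1-\bar\pi/p}\Big\}.
$$

It is nondecreasing in $\sigma$ and is at least $\min(\sigma,K^{-s})$. It changes by bounded factors when its arguments do. When $\sigma K^s>1$, the third term is at most $C\sigma$. Comparing the three terms separately gives, for some $c>0$,

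$$
\Phi(zK,z^{-1/2}\sigma)\le Cz^{-c}\Phi(K,\sigma),\qquad z\ge1. \tag{4.7}
$$

Put $\Phi_a(K)=\Phi(K,(K/n)^{a/2})$.

**Lemma 4.1** *For $a\in\{\alpha,1\}$ we have $\Phi_a(K_a)\asymp\rho_n(a)$. Moreover,*

$$
\Phi_\alpha\big((n/h)\wedge K_\alpha\big)\asymp\min\{\rho_n(\alpha),\tau_n(b)\}.
$$

*For $1\le K\le n$ and $s\ne s_a$,*

$$
\sum_{j\ge-1,\ 2^j\le K}\Phi_a(2^j)\le C\Phi_a(K\wedge K_a).
$$

*For $s=s_a$ this holds with $C\log n$ in place of $C$.*

*Proof.* Let $y=K^{s+a/2}n^{-a/2}$. If $y\le1$, then $\Phi_a(K)=(K/n)^{a/2}$. If $y>1$ and $\pi\ge p$, then $\Phi_a(K)=K^{-s}$. If $y>1$ and $\pi<p$, then

$$
\Phi_a(K)\asymp\min\Big\{K^{-s'},\ n^{-a(1-\pi/p)/2}K^{(s_a-s)\pi/p}(1+\log y)^{(1-\pi/p)/2}\Big\}.
$$

For $s>s_a$ the peak is at $y\asymp1$. For $s\le s_a$ the second term increases until it meets the first, which happens when $y\sqrt{1+\log y}=K^{1/\pi}$. In both cases the peak is at $K\asymp K_a$ and has height of order $\rho_n(a)$.

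Along dyadic $K$, the decay on each side of the peak is geometric unless $s=s_a$. In that case we use that there are only $O(\log n)$ levels. Finally, for $a=\alpha$ and $K=n/h$ we have $y=1/x$, which gives the formula involving $\tau_n(b)$. ∎

### 4.3 The lower bound in Theorem 3.1

**Lemma 4.2** *For every integer $4\le K\le n$, $R_{n,\infty}(b)\ge c\,\Phi(K,\sigma(K))$.*

*Proof.* Write $\sigma=\sigma(K)$ and $H=n/K$. Fix a nonzero $\varphi\in C_c^\infty(0,1)$, and let $\varphi_k(x)=\varphi(Kx-k)$ for $0\le k<K$, extended periodically.

For any permutation with displacements at most $b$, the vector $(\varphi_k(u_t)-\varphi_k(t/n))_t$ has at most $2(H+1)$ nonzero entries. Each has size at most $C\min(1,b/H)$. By (4.4),

$$
Q(\varphi_k(u))\le C\{H^\alpha+H\min(1,b/H)^2\}=C\sigma^{-2}. \tag{4.8}
$$

Let $4\le G\le K$, and form $\lfloor K/G\rfloor$ disjoint groups of $G$ indices. Choose one index uniformly and independently in each group. Let $f$ be $A$ times the sum of the chosen bumps, where

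$$
A\le c\min\{K^{-s}G^{1/\pi},\ \sigma\sqrt{\log G}\} \tag{4.9}
$$

and $c$ is small. The $i$th derivative of $f$ has $L^\pi$ norm at most $C_iAK^iG^{-1/\pi}$. By interpolation, the Besov norm of $f$ is at most $CAK^sG^{-1/\pi}$, so $f\in\mathcal B$.

Condition on the choices in all groups but one. By (4.6) and (4.8), the remaining $G$ hypotheses have pairwise divergences at most $\frac14\log G$. By Fano's inequality, every selector among them errs with probability at least $\frac14$.

Given an estimator, select the hypothesis closest to it in $L^p$ on the intervals of this group. A wrong selection forces a $p$th power loss of at least $cA^p/K$ on those intervals. Summing over groups gives

$$
R_{n,\infty}(b)\ge cAG^{-1/p}.
$$

Let $y=\sigma K^s$. If $y\le1$ or $\pi\ge p$, take $G=4$ and $A=c\min(\sigma,K^{-s})$. Otherwise take

$$
G=K\wedge\big\lceil4(y\sqrt{1+\log y})^\pi\big\rceil,\qquad A=cK^{-s}G^{1/\pi}.
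$$

The function $G^{1/\pi}/\sqrt{\log G}$ is increasing on $[4,\infty)$ up to a constant factor, so its value at this $G$ is at most $Cy$. Hence (4.9) holds. In each case $AG^{-1/p}\ge c\Phi(K,\sigma)$. ∎

Since $\sigma(K)^2\ge K/(2n)$, the choice $K=\lfloor K_1\rfloor$ gives the term $\rho_n(1)$ of (3.4).

If $n/h\ge4$, take $K=\lfloor(n/h)\wedge K_\alpha\rfloor$. Then $\sigma(K)\asymp(K/n)^{\alpha/2}$, and Lemma 4.1 gives the second term.

If $n/h<4$, the second term has order $n^{-\alpha/2}$. By (4.4), $Q((1,\dots,1))\le Cn^\alpha$. The constant functions $0$ and $cn^{-\alpha/2}$ therefore have small divergence under every order, and the two-point bound completes the proof.

### 4.4 Moment bounds and discretisation

The next lemma uses the random generator argument of Alon and Roichman (1994).

**Lemma 4.3** *For $B\ge1$ and large $C_0$, shifts satisfying (3.2) exist.*

*Proof.* Let $d$ be uniform on $\{0,\dots,2B\}$, let $0<\xi\le\frac12$, and put $W=|e(\xi d)-1|^2$. Always $W\le C\min(1,B\xi)^2$.

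If $B\xi\le\frac14$, then $W\ge16\xi^2d^2$. Otherwise $|\mathrm Ee(\xi d)|\le\{(2B+1)\sin\boldsymbol\pi\xi\}^{-1}\le2^{-1/2}$. In both cases $\mathrm EW\ge c\min(1,B\xi)^2$.

By Hoeffding's inequality, the average of $M_1$ independent copies of $W$ falls below half its mean with probability at most $e^{-cM_1}$. A union bound over $\xi=|\mu|/N$ finishes the proof. ∎

We call a centred variable $z$ sub-Gaussian with scale $\sigma$ if $\mathrm Ee^{\lambda z}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Let $\bar f_l$ be the average of $f$ over cell $l$, and put

$$
\langle v\rangle=\frac1N\sum_lv(l/N)\bar f_l,\qquad f^*=\sum_{j\le j_1}\sum_k\langle\psi_{j,k}\rangle\psi_{j,k}.
$$

**Lemma 4.4** *Both $U(v)$ and $D(v)$ have mean $\langle v\rangle$. The variable $2^{j/2}(\hat\beta_{j,k}-\langle\psi_{j,k}\rangle)$ is sub-Gaussian with scale $C\sigma(2^j)$.*

*Proof.* The mean of $U(v)$ is immediate. For $D(v)$, use $\mathrm EZ_{l,i}=\bar f_{l+d_i}-\bar f_l$ and Parseval's identity on $\mathbb Z/N\mathbb Z$.

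Each statistic has the form $w\cdot Y$, with weights which do not depend on the random bijections. Its centred version is $w\cdot X+w\cdot\zeta$, where $\zeta_t=f(u_t)-\bar f_{l_t}$. Since $s>1/\pi$, the functions in $\mathcal B$ are uniformly Hölder continuous, so $|\zeta_t|\le n^{-c}$.

The contributions of different cells to $w\cdot\zeta$ are independent and centred. Each is bounded by $n^{-c}\sqrt m$ times the $\ell^2$ norm of the weights in that cell. By Hoeffding's lemma,

$$
w\cdot\zeta\ \text{ is sub-Gaussian with scale }o(|w|),\text{ uniformly over }\mathcal B. \tag{4.10}
$$

For $U(\psi_{j,k})$ we have $|w|_1\le C2^{-j/2}$ and $|w|^2=1/(Nm)$. By (4.1), the variance of $w\cdot X$ is at most $C2^{-j}(2^j/n)^\alpha$. For $D(v)$, Parseval's identity gives

$$
|w|^2=\frac2{NM}\sum_\mu\frac{|v_\mu|^2}{\Lambda(\mu)}. \tag{4.11}
$$

Since $B/N\sim b/n$, (3.2) yields $\Lambda(\mu)\ge c\varepsilon\min(1,|\mu|b/n)^2$. By (4.2), the variance of $w\cdot X$ for $D(\psi_{j,k})$ is at most $Cn^{-1}\min(1,2^jb/n)^{-2}$.

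On the levels where it is used, each of these bounds has order $2^{-j}\sigma(2^j)^2$ and dominates $|w|^2$ up to a constant. Adding (4.10) proves the lemma. ∎

Write $f_j=\sum_k\beta_{j,k}\psi_{j,k}$ and $\theta_{j,k}=2^{j/2}\beta_{j,k}$. For a vector $\theta_j$ at level $j$, let $[\theta_j]_p=(2^{-j}\sum_k|\theta_{j,k}|^p)^{1/p}$. Then

$$
\|f_j\|_p\le C[\theta_j]_p\le C2^{-js'},\qquad[\theta_j]_{\bar\pi}\le C2^{-js}. \tag{4.12}
$$

**Lemma 4.5** *Let $a_{j,k}=2^{j/2}(\langle\psi_{j,k}\rangle-\beta_{j,k})$. Uniformly over $\mathcal B$,*

$$
\sum_{j\le j_1}[a_j]_p+\sum_{j>j_1}\|f_j\|_p=o(\rho_n(1)).
$$

*In particular, $\|f^*-f\|_p=o(\rho_n(1))$.*

*Proof.* Let $F=\sum_{j\le j_1}f_j$ and $z_l=\bar f_l-F(l/N)$. For $j\le j_1$ the product $F\psi_{j,k}$ has degree less than $N$, so its Riemann sum is exact. Hence

$$
a_{j,k}=N^{-1}\sum_l2^{j/2}\psi_{j,k}(l/N)z_l.
$$

By the rapid decay of the wavelet and Schur's test, $[a_j]_p\le C(N^{-1}\sum_l|z_l|^p)^{1/p}$. With $I_l=[l/N,(l+1)/N]$,

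$$
|z_l|\le\int_{I_l}|F'|+\sum_{j>j_1}\sup_{I_l}|f_j|.
$$

The first term has normalised $\ell^p$ norm at most $N^{-1}\|F'\|_p\le CN^{-1}\sum_{j\le j_1}2^{j(1-s')}$.

For $j>j_1$, rapid decay bounds the unnormalised $\ell^\pi$ norm of $(\sup_{I_l}|f_j|)_l$ by $C\|\theta_j\|_{\ell^\pi}\le C2^{-j(s-1/\pi)}$. The second term therefore has normalised $\ell^p$ norm at most $CN^{-1/(p\vee\pi)}N^{-(s-1/\pi)}=CN^{-s'}$.

Together with (4.12), this bounds the sum in the lemma by $CN^{-(s'\wedge1)}\log^2n$. That suffices, because $\gamma_1<s'\wedge1$. ∎

### 4.5 The upper bound in Theorem 3.1

By Lemma 4.1, the two replacements of $b$ in Section 3.1 do not change the order of magnitude of (3.4).

Soft thresholding of $\theta+a+z$ at level $\lambda$ estimates $\theta$ with error at most

$$
|a|+\min(|\theta|,2\lambda)+(|z|-\lambda)_+.
$$

Apply this at level $K=2^j$, with $\sigma=\sigma(K)$ and $\lambda=\lambda_j$. By Lemma 4.4, for large $\eta$ the last term has $L^p$ norm at most $C\sigma e^{-c\lambda_j^2/\sigma^2}\le C\min(\sigma,K^{-s})$.

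The middle term vanishes if $\sigma K^s\le1$. Otherwise, by (4.12), its $[\cdot]_p$ norm is at most

$$
C\min\{K^{-s'},\,K^{-s\bar\pi/p}\lambda_j^{1-\bar\pi/p}\}\le C\Phi(K,\sigma).
$$

Thus the level $j$ component $\hat f_{n,j}$ of the estimator satisfies

$$
\big(\mathrm E\|\hat f_{n,j}-f_j\|_p^p\big)^{1/p}\le C\Phi(2^j,\sigma(2^j))+C[a_j]_p. \tag{4.13}
$$

From (3.1),

$$
\sigma(K)\le(K/n)^{\alpha/2},\qquad\sigma(K)\le\max\{(K/n)^{1/2},\ b^{-1}(n/K)^{1/2}\}. \tag{4.14}
$$

Use the first bound for $K\le n/h$. For $K>n/h$ use the second, in which $b^{-1}(n/K)^{1/2}=h^{-\alpha/2}(Kh/n)^{-1/2}$. By (4.7),

$$
\sum_{j\le j_1}\Phi(2^j,\sigma(2^j))\le\sum_{2^j\le n/h}\Phi_\alpha(2^j)+C\Phi_\alpha(n/h)+\sum_{j\le j_1}\Phi_1(2^j).
$$

Minkowski's inequality and Lemmas 4.1 and 4.5 complete the proof of Theorem 3.1. ∎

With the threshold of Remark 3.3, the middle term is at most $C\sqrt{\log n}\,\Phi(K,\sigma)$ and the last term is $O(1/n)$. This proves that remark.

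### 4.6 The lower bounds in Theorems 3.2 and 3.3

From now on $h$ denotes $h_q$. The estimator $\hat f_n$ keeps the tuning of Section 3.1. By (3.5), each of

$$
b/h,\qquad h/n,\qquad h^{-\alpha/2}(n/h)^s,\qquad h^{\alpha/2}\rho_n(1) \tag{4.15}
$$

is $O(n^{-c})$ for some $c>0$. For $q\ge2$ we have $\mathcal D_q(b)\subset\mathcal D_2(b)$, so it is enough to treat $q\le2$.

**A Gaussian prior.** Fix a small $\delta>0$. Let $G$ be a real Gaussian Fourier series with independent sine and cosine coefficients, of standard deviation $(1+\mu)^{-s-1/2-\delta}$ at frequency $\mu\ge0$. Its wavelet coefficients satisfy

$$
\mathrm E\max_k|\beta_{j,k}|\le C\sqrt{j+2}\,2^{-j(s+1/2+\delta)},
$$

so $G\in\mathcal B^s_{\infty,1}\subset\mathcal B^s_{\pi,r}$ almost surely.

Take the prior $f=G/\log n$. By Fernique's theorem, $P(f\notin\mathcal B)\le Ce^{-c\log^2n}$. Truncating an estimator at $\sup_{\mathcal B}\|f\|_\infty$ does not increase its risk on $\mathcal B$. After truncation, the event $f\notin\mathcal B$ contributes less than any power of $n^{-1}$ to the Bayes risk. Under the prior we also have $\mathrm En^{-1}\sum_t\Delta_t^q\le b^q+o(1)$.

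The Cameron–Martin norm $\|\cdot\|_{\mathcal H}$ of the prior is translation invariant. It is comparable to $\log n$ times the Sobolev norm of order $s+\frac12+\delta$.

Let $g$ be smooth, periodic and supported within $O(h/n)$ of the integers, and let $g_x=g(\cdot-x)$. For each $x$ we may write $f=\xi g_x+\tilde f$, where $\xi\sim\mathcal N(0,\|g\|_{\mathcal H}^{-2})$ is independent of $\tilde f$. Condition on $\tilde f$, the data and the auxiliary variable. By (4.5), $\xi$ is then Gaussian with precision $\|g\|_{\mathcal H}^2+Q(g_x(u))$. Every estimator therefore satisfies

$$
\mathrm E|\hat f(x)-f(x)|^p\ge\kappa_p^p|g(0)|^p\,\mathrm E\big\{\|g\|_{\mathcal H}^2+Q(g_x(u))\big\}^{-p/2}.
$$

Let $J$ be the set of $x\in[0,1]$ at distance at least $\sqrt{h/n}$ from both endpoints. Let $\bar Q$ be the average of $\mathrm EQ(g_x(u))$ over $J$. Since $|J|\to1$, Jensen's inequality gives

$$
R_{n,q}(b)\ge(1-o(1))\,\kappa_p|g(0)|\big(\|g\|_{\mathcal H}^2+\sup\bar Q\big)^{-1/2}-o(1/n), \tag{4.16}
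$$

where the supremum is over $\mathcal D_q(b)$.

Write $g_x(u)=z^x+\tilde z^x$, with $z^x_t=g(t/n-x)$. For every permutation,

$$
\int_0^1|\tilde z^x|^2dx=\sum_t\|g(\cdot+\Delta_t/n)-g\|_2^2. \tag{4.17}
$$

**The case $1<q<2$.** Near $0$ take $g(x)=h^{-\alpha/2}\varphi(nx/h)$, with $\varphi\in C_c^\infty(\mathbb R)$ and $\varphi(0)\ne0$. By (4.15), for small $\delta$,

$$
\|g\|_{\mathcal H}\le Ch^{-\alpha/2}(n/h)^{s+\delta}\log n\to0.
$$

By (4.4), $Q(z^x)\le C$ for $x\in J$. The $t$th term of (4.17) is at most $Ch^{1-\alpha}n^{-1}\min(1,\Delta_t/h)^2$. Since $\min(1,y)^2\le y^q$, the expectation of (4.17) is at most $Ch^{1-\alpha-q}b^q=C$. Hence $\bar Q\le C$, and (4.16) gives $R_{n,q}(b)\ge ch^{-\alpha/2}$.

**The case $q=1$.** Here $h^\alpha=b$. Near $0$ take

$$
g(x)=b^{-1/2}\sum_{0\le i\le\delta\log_2n}\varphi(2^inx/h).
$$

Again $\|g\|_{\mathcal H}\to0$ for small $\delta$. By (4.4), $Q(z^x)^{1/2}\le Cb^{-1/2}\sum_i(2^{-i}h)^{\alpha/2}\le C$. For $y\ge0$,

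$$
\|g(\cdot+y)-g\|_2\le Cb^{-1/2}\sum_i(2^in/h)^{-1/2}\min(1,2^iny/h)\le C(y/b)^{1/2}.
$$

So (4.17) has bounded expectation and $\bar Q\le C$. As $|g(0)|\asymp b^{-1/2}\log n$, the lower bound follows from (4.16).

**The case $q=2$.** Assume (2.3), and put

$$
I_1(y)=|y|^{1-\alpha}/c_0,\qquad I_2(y)=y^2/c_1,\qquad I=I_1+I_2.
$$

The beta integral gives $\frac1{2\boldsymbol\pi}\int_{\mathbb R}dy/I(y)=V$.

Take $g$ as in the case $1<q<2$. Since $b^2=h^{1+\alpha}$, the expectation of (4.17) is at most

$$
\|g'\|_2^2\,(b^2+o(1))/n=\|\varphi'\|_2^2+o(1).
$$

Extend $z^x$ and $\tilde z^x$ by zero. By (4.3), the Cauchy–Schwarz inequality and $S\ge c_1$,

$$
Q(g_x(u))\le\oint\frac{|\hat z^x|^2}S+2|\tilde z^x|\Big(\oint\frac{|\hat z^x|^2}{S^2}\Big)^{1/2}+\frac{|\tilde z^x|^2}{c_1}.
$$

Let $\hat\varphi(y)=\int\varphi(z)e^{-\mathrm iyz}dz$. Poisson summation gives $|\hat z^x(\omega)|=h^{1-\alpha/2}|\hat\varphi(h\omega)|+O(1/h)$, uniformly in $x\in J$ and $|\omega|\le\boldsymbol\pi$. The first integral therefore tends to $\frac1{2\boldsymbol\pi}\int|\hat\varphi|^2I_1$, and the second is $O(h^{\alpha-1})$. Thus $\sup\bar Q\le\frac1{2\boldsymbol\pi}\int|\hat\varphi|^2I+o(1)$, and

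$$
\liminf h^{\alpha/2}R_{n,2}(b)\ge\kappa_p|\varphi(0)|\Big(\frac1{2\boldsymbol\pi}\int|\hat\varphi|^2I\Big)^{-1/2}.
$$

By density this holds for all nonzero real $\varphi\in H^1(\mathbb R)$. Take $\hat\varphi=\mathbb 1\{1/T\le|y|\le T\}/I$ and let $T\to\infty$. The right side tends to $\kappa_p\sqrt V$. ∎

### 4.7 The upper bound in Theorem 3.2

**Replacing a frequency band.** Let $\chi^0$ be smooth, even and nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $1\le K_-\le K_+\le n^{1-c}$, let $\chi$ be the trigonometric polynomial with coefficients

$$
\chi_\mu=\chi^0(\mu/K_+)-\chi^0(2\mu/K_-).
$$

By Poisson summation, $\|\chi\|_1$ is bounded by an absolute constant. Every translate of $\chi$ lies in the span of the wavelets of levels at most $j_1$. Hence $\langle\chi(\cdot-x)\rangle=\chi*f^*(x)$.

Given an unbiased estimator $\hat g(x)$ of this quantity, put $\check f=\hat f_n-\chi*\hat f_n+\hat g$. Then

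$$
\check f-f=\{(\hat f_n-f)-\chi*(\hat f_n-f)\}+(\hat g-\mathrm E\hat g)+\chi*(f^*-f).
$$

Levels with $3K_-\le2^j\le3K_+/4$ cancel in the braces. Bound the other levels by (4.13), using the first inequality of (4.14) below this band and the second above it. With Lemmas 4.1 and 4.5 we get

$$
\big(\mathrm E\|\check f-f\|_p^p\big)^{1/p}\le\big(\mathrm E\|\hat g-\mathrm E\hat g\|_p^p\big)^{1/p}
+C_\varepsilon\Big\{\Big(\frac{K_-}n\Big)^{\alpha/2}+\frac1b\Big(\frac n{K_+}\Big)^{1/2}+\rho_n(1)\log n\Big\}. \tag{4.18}
$$

**The estimator in the band.** Fix $T>1$ and take $K_\pm=T^{\pm1}n/h$. The second summand in (4.18) is then at most $C_\varepsilon(T^{-\alpha/2}+o(1))h^{-\alpha/2}$.

Let $y_\mu=2\boldsymbol\pi\mu h/n$. We have $\chi_\mu=\chi^T(y_\mu)$ for a fixed even function $\chi^T\in C_c^\infty(\mathbb R\setminus\{0\})$ with $0\le\chi^T\le1$. Define

$$
A_i=\chi^TI_i/I,\qquad v^{(i)}=\sum_\mu A_i(y_\mu)\,e(\mu(\cdot-x)),\qquad\hat g(x)=U(v^{(1)})+D(v^{(2)}).
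$$

This is unbiased by Lemma 4.4. Let $w^{(1)}$ and $w^{(2)}$ be the weights of the two statistics.

**The first variance.** Let $\check A_1$ be the inverse Fourier transform of $A_1$, and let $w^0_t=h^{-1}\check A_1((t-nx)/h)$ for $t\in\mathbb Z$. By Poisson summation, $v^{(1)}$ is the periodisation of $(n/h)\check A_1(n(\cdot-x)/h)$.

We have $b/h\to0$, $h/n\to0$ and $Nm/n\to1$, and each block has at most one inactive time. For fixed $x\in(0,1)$ it follows that $|w^{(1)}-w^0|_1=o(1)$ and $|w^{(1)}-w^0|=o(h^{-1/2})$. For large $h$ we also have $|\hat w^0(\omega)|=A_1(h\omega)$. By (4.1) and (2.3),

$$
h^\alpha\operatorname{Var}(w^{(1)}\cdot X)\to\frac1{2\boldsymbol\pi}\int A_1^2/I_1.
$$

The left side is bounded uniformly in $x$, again by (4.1).

**The second variance.** On the band, $\mu B/N\to0$, so $\Lambda(\mu)\ge(1-\varepsilon-o(1))(2by_\mu/h)^2$. By (4.11) and $NM\sim n/2$,

$$
h^\alpha|w^{(2)}|^2\le\frac{1+o(1)}{1-\varepsilon}\,\frac1{2\boldsymbol\pi}\int\frac{A_2(y)^2}{y^2}\,dy.
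$$

Write $w^{(2)}_t=\tilde w_{t-1}-\tilde w_t$ as in Section 4.1. Then

$$
\operatorname{Var}(w^{(2)}\cdot X)=c_1|w^{(2)}|^2+\oint|\hat{\tilde w}|^2F,\qquad F=|1-e^{\mathrm i\omega}|^2(S-c_1).
$$

The function $F$ is bounded and tends to zero at $0$ and at $\pm\boldsymbol\pi$. Hence, for every $\delta>0$, $F\le\delta+C_\delta|1-e^{2\mathrm i\omega}|^2$.

Within a block, $\tilde w$ has the same value on all pairs with $i>2M_1$. The other pairs carry at most $2\varepsilon|\tilde w|^2$ of the total squared norm, because $|e(\mu d_i/N)-1|\le|e(2\mu B/N)-1|$ on the band. Therefore

$$
\sum_t(\tilde w_{t+2}-\tilde w_t)^2\le C(\varepsilon+1/M)|\tilde w|^2\le C\varepsilon|\tilde w|^2,
$$

and $\operatorname{Var}(w^{(2)}\cdot X)\le(c_1+\delta+C_\delta\varepsilon)|w^{(2)}|^2$.

**Conclusion.** Since $|1-e^{\mathrm i\omega}|S$ is bounded, the covariance of the two Gaussian terms is at most $C|w^{(1)}||\tilde w|=O(h^{-(1+\alpha)/2})=o(h^{-\alpha})$ in absolute value. The terms involving $\zeta$ are negligible by (4.10). Also

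$$
A_1^2/I_1+A_2^2/I_2=(\chi^T)^2/I\le1/I.
$$

Integrating over $x$ by bounded convergence, and using (4.18), we obtain

$$
\limsup h^{\alpha/2}R_{n,\infty}(b)\le\kappa_p\Big\{V\,\frac{c_1+\delta+C_\delta\varepsilon}{c_1(1-\varepsilon)}\Big\}^{1/2}+C_\varepsilon T^{-\alpha/2}.
$$

Let $T\to\infty$, then $\varepsilon\to0$, then $\delta\to0$. As $\mathcal D_\infty(b)\subset\mathcal D_q(b)$, Theorem 3.2 follows. ∎

### 4.8 The upper bound in Theorem 3.3

Let $v_n$ be the claimed rate. Multiplying $b$ by a constant changes neither (3.5) nor the order of $v_n$, so it suffices to construct an order in $\mathcal D_q(Cb)$. Start from Section 3.1 with $\varepsilon=\frac12$, and take $K_-=n/h$ and $K_+=n/b$. Since $b\ge h^\alpha$, the second summand in (4.18) is $O(v_n)$.

**Rare long moves.** To each frequency $\mu$ of $\chi$ assign the power of two $d=d(\mu)$ with $\frac14<|\mu|d/N\le\frac12$. Then $|e(\mu d/N)-1|^2\ge2$, and $H_d=dn/N$ lies in $[b/8,h]$. At most $\log_2n$ values of $d$ occur. For these, put

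$$
a_d=\begin{cases}(H_d/h)^{(q-1)/2},&q>1,\\1/\log n,&q=1,\end{cases}
\qquad\vartheta_d=c\,m\,a_d\,(b/H_d)^q.
$$

We have $\sum_da_d\le C$. Since $m\asymp\log n$ and $b/h=O(n^{-c})$, a small constant in $\vartheta_d$ ensures $\vartheta_d\le1$.

For each $d$, the edges $(l,l+d)$ form disjoint cycles in $\mathbb Z/N\mathbb Z$, so they split into three matchings. Give each matching, for each $d$, its own index $i\in(M_1,2M_1]$. This is possible because $M_1\ge3\log_2n$. Write $i(l,d)$ for the index of the matching containing $(l,l+d)$, and recall that $d_i=0$ for these indices.

Draw independent Bernoulli variables $\xi_{l,d}$ with means $\vartheta_d$. If $\xi_{l,d}=1$, exchange the cells visited by the second members of the pairs $(l,i)$ and $(l+d,i)$, where $i=i(l,d)$. Draw the random bijections afterwards. Each cell still receives $m$ visits, and

$$
\mathrm E\frac1n\sum_t\Delta_t^q\le b^q+\frac Cn\sum_dN\vartheta_dH_d^q\le Cb^q.
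$$

The statistic $D(v)$ gives weight zero to the affected pairs. The bounds for $U(v)$ used only that each cell has $m$ visits. Hence Lemma 4.4 holds conditionally on the $\xi_{l,d}$, and (4.18) remains valid.

**The estimator in the band.** Put

$$
v_d=\sum_{\mu:\,d(\mu)=d}\frac{\chi_\mu\,e(\mu(\cdot-x))}{|e(\mu d/N)-1|^2},\qquad
W_{l,d}=\frac{v_d((l+d)/N)-v_d(l/N)}{N\vartheta_d},
$$

and

$$
\hat g(x)=\sum_{l,d}\xi_{l,d}W_{l,d}Z_{l,i(l,d)}.
$$

Given the $\xi_{l,d}$, its mean is $\sum\xi_{l,d}W_{l,d}(\bar f_{l+d}-\bar f_l)$. By Parseval's identity, it is unconditionally unbiased for $\langle\chi(\cdot-x)\rangle$.

The polynomial $v_d$ has $O(n/H_d)$ nonzero coefficients, all bounded. Consequently both $\sum_l\vartheta_dW_{l,d}^2$ and $\max_l|W_{l,d}|$ are at most

$$
\frac{Cn}{N\vartheta_dH_d}\le\frac{CH_d^{q-1}}{a_db^q}.
$$

The sum of these bounds over $d$ is $O(h^{q-1}b^{-q})=O(h^{-\alpha})$ if $q>1$, and $O(b^{-1}\log^2n)$ if $q=1$. In both cases,

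$$
\sum_{l,d}\vartheta_dW_{l,d}^2\le Cv_n^2,\qquad\max_{l,d}|W_{l,d}|\le Cv_n^2\le Cv_n.
$$

By Bernstein's inequality, the conditional mean of $\hat g(x)$ deviates from its expectation by $O(v_n)$ in $L^p$. The same inequality shows that $\Sigma^2=\sum\xi_{l,d}W_{l,d}^2$ has $L^p$ norm $O(v_n^2)$. By (4.2) and (4.10), $\hat g(x)$ minus its conditional mean is conditionally sub-Gaussian with scale $C\Sigma$.

Thus $\mathrm E|\hat g(x)-\mathrm E\hat g(x)|^p\le Cv_n^p$, uniformly in $x$ and $f\in\mathcal B$. The upper bound follows from (4.18).

**Inversions.** Diaconis and Graham (1977) proved that the number $\mathrm{Inv}$ of inversions of any permutation satisfies

$$
\mathrm{Inv}\le\sum_t|nu_t-t|\le2\,\mathrm{Inv}.
$$

Since $\Delta_t\le|nu_t-t|$, an order with $\mathrm E_f\,\mathrm{Inv}\le nb$ on $\mathcal B$ belongs to $\mathcal D_1(2b)$. This gives the lower bound.

For the order just constructed, $|nu_t-t|$ differs from $\Delta_t$ only for moves which cross the endpoint of the interval. When $q=1$, the expected number of such moves is at most $Cb+C\sum_dd\,\vartheta_d\le Cb$. Each contributes at most $n$ to $\sum_t|nu_t-t|$. Hence $\mathrm E\,\mathrm{Inv}\le Cnb$, and rescaling $b$ completes the proof of Theorem 3.3. ∎
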